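# The Worst-Case Settling Time of an Adaptive Disturbance Observer Subject to Trigonometric-Polynomial Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive disturbance observer of He and Huang reconstructs a trigonometric-polynomial disturbance without persistent excitation (PE), but its convergence proof does not say how long this takes. In this paper, we study the worst case over all disturbances that fit the internal model, given bounds on the amplitudes, the frequencies, and the initial state. We first show that the convergence is uniform. If the internal model has order $r$, the estimation error is $O(t^{-\gamma})$ with $\gamma=\frac15 27^{-r}$, with no excitation or frequency separation required. We then show that an exponentially small exponent is unavoidable. For a scalar disturbance, every $r\ge6$, and every choice of the internal model and the constant gains, the worst-case error after a large time $T$ is at least a constant times $T^{-\frac12(6/7)^{\lfloor r/6\rfloor}}$. The worst-case time to reach a small accuracy $\varepsilon$ thus lies between two powers of $1/\varepsilon$ whose exponents both grow exponentially with $r$. The lower bound comes from a cascade of beats that holds back part of the parameter error and releases it in a late burst. The rate $t^{-1/2}$ is recovered for every order if the frequencies are uniformly separated, or if the gradient law is replaced by least squares.

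## 1. Introduction

A standard way to reject sinusoids of unknown frequencies is to pass the disturbance through a stable filter and adapt the output weights of that filter by a gradient law (Nikiforov, 1998; Serrani et al., 2001; Marino and Santosuosso, 2007). He and Huang (2026) realized such a filter for nonautonomous nonlinear plants by means of a canonical internal model. They proved that the resulting disturbance estimate converges without PE, and exponentially with PE. Harandi (2026) recently obtained asymptotic rejection without PE for certain time-varying amplitudes and frequencies.

The last two works treat the case without PE by Barbalat's lemma, which gives no rate. In general it does not even give convergence that is uniform on bounded sets (Orłowski et al., 2020). Karafyllis and Chaillet (2021) obtained uniform output convergence when the dissipation rate is nonincreasing, and enforced this by redesigning adaptive controllers whose regressor vanishes at the equilibrium. The regressor of a disturbance observer does not vanish there.

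The known rates depend on excitation. PE characterizes uniform asymptotic stability of the parameter error (Morgan and Narendra, 1977), and the exponential rate is bounded in terms of the PE constants (Sondhi and Mitra, 1976; Chitour et al., 2020). For one fixed disturbance, such results can be applied on the excited subspace (Mejia Uzeda and Broucke, 2023). However, their constants degenerate when amplitudes become small or frequencies approach each other, and slow convergence for close frequencies has been observed in experiments (Guo and Bodson, 2005).

In this paper, we ask whether one settling time works for all disturbances that the observer is designed for, and how this time depends on the order $r$ of the internal model. The error has finite energy, which suggests a time of order $\varepsilon^{-2}$ for accuracy $\varepsilon$. We show that a common settling time $\mathcal T(\varepsilon)$ exists, but that it is much longer. For a scalar disturbance, $r\ge6$, and given bounds on amplitudes, frequencies, and initial states,

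$$c\,\varepsilon^{-2(7/6)^{\lfloor r/6\rfloor}}\le\mathcal T(\varepsilon)\le C\,\varepsilon^{-5\cdot27^{r}}\tag{1}$$

for all small $\varepsilon$. The constants depend on the design and on the given bounds, but the exponents do not. In particular, no choice of constant gains removes the lower bound. To our knowledge, neither inequality was known. The exact exponent between the two bounds is not determined here.

Two ingredients of the lower bound have antecedents. Glover (1977) showed that gradient adaptation with a sinusoidal regressor acts as a notch filter, and we use this effect to hide a weak tone beside a strong one. To control the interaction of many time scales, we use an induction of the kind employed for products of projections by Meshulam (1996) and Kirchheim et al. (2009).

Section 2 formulates the problem. Sections 3 and 4 prove the upper and lower bounds, both for vector disturbances. Section 5 gives two ways to recover the rate $t^{-1/2}$. Section 6 applies the results to a regulation problem, and Section 7 closes the paper.

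## 2. Preliminaries

Consider the plant

$$\dot x_1=f_1(t,x,u),\qquad \dot x_2=f_2(t,x,u)+d(t),$$

where $x$ is measured, $f_2$ is known, and $d(t)\in\mathbb R^{n_2}$. For $l=1,\dots,n_2$, let $(M_l,N_l)$ be a controllable single-input pair with $M_l\in\mathbb R^{r_l\times r_l}$ Hurwitz. Let $M,N$ be the corresponding block-diagonal matrices, and let $r=\sum_l r_l$. For $\varrho=\operatorname{col}(\varrho_1,\dots,\varrho_{n_2})$, put $\mathcal M(\varrho)=\operatorname{blkdiag}(\varrho_1^\top,\dots,\varrho_{n_2}^\top)$. The observer of He and Huang (2026) is

$$\begin{aligned}
\dot\eta&=M\eta+Nf_2-MNx_2, & \hat\varrho&=\eta-Nx_2,\\
\dot{\hat x}_2&=f_2+\hat d+K(\hat x_2-x_2), & \hat d&=-\mathcal M(\hat\varrho)\theta,\\
\dot\theta&=\Lambda\mathcal M^\top(\hat\varrho)P(\hat x_2-x_2),
\end{aligned}\tag{2}$$

where $K$ is Hurwitz, $K^\top P+PK=-I$, and $\Lambda=\Lambda^\top\succ0$. With $\tilde x_2=\hat x_2-x_2$ and $\tilde d=\hat d-d$, we have

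$$\dot{\hat\varrho}=M\hat\varrho-Nd,\qquad \dot{\tilde x}_2=K\tilde x_2+\tilde d,\qquad \dot\theta=\Lambda\mathcal M^\top(\hat\varrho)P\tilde x_2.\tag{3}$$

System (3) involves neither the plant nor its input, and we study it on $[0,\infty)$.

**Definition 2.1.** Fix $\bar a,\Omega,\bar z>0$. A solution of (3) is *admissible* if its initial state has norm at most $\bar z$ and the components of $d$ are real signals of the form

$$d_l(t)=\sum_{\omega\in\Sigma_l}c_{l\omega}e^{\mathrm i\omega t},\qquad \Sigma_l=-\Sigma_l\subset[-\Omega,\Omega],\quad |\Sigma_l|\le r_l,\quad \sum_\omega|c_{l\omega}|\le\bar a .$$

**Problem 1.** Estimate the worst-case error and the worst-case settling time

$$\mathcal E(T)=\sup\{\|\tilde d(t)\|:\ t\ge T,\ \text{admissible solutions}\},\qquad \mathcal T(\varepsilon)=\inf\{T:\mathcal E(T)\le\varepsilon\}.$$

Throughout, $\partial=d/dt$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $M,N,K,\Lambda,\bar a,\Omega,\bar z$.

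We first normalize (3). Let $\varrho$ be the trigonometric-polynomial solution of $\dot\varrho=M\varrho-Nd$. By controllability, there is a unique $\theta^\circ_l$ with

$$\theta_l^{\circ\top}(sI-M_l)^{-1}N_l=1-\frac{s^{\,r_l-|\Sigma_l|}\prod_{\omega\in\Sigma_l}(s-\mathrm i\omega)}{\det(sI-M_l)}.$$

The stacked vector satisfies $\|\theta^\circ\|\le C$ and $d=-\mathcal M(\varrho)\theta^\circ$. Define

$$\xi=P^{1/2}\tilde x_2,\quad \vartheta=\Lambda^{-1/2}(\theta-\theta^\circ),\quad \phi=\Lambda^{1/2}\mathcal M^\top(\varrho)P^{1/2},\quad K_0=P^{1/2}KP^{-1/2}.$$

Then $K_0+K_0^\top=-P^{-1}$. Since $\|\hat\varrho-\varrho\|\le Ce^{-ct}$, system (3) gives

$$\partial(\|\xi\|^2+\|\vartheta\|^2)\le-\xi^\top P^{-1}\xi+Ce^{-ct}\|\xi\|.$$

Hence $\|\xi\|+\|\vartheta\|\le C$, and

$$\dot\xi=K_0\xi-\phi^\top\vartheta+w_1,\qquad \dot\vartheta=\phi\xi+w_2,\qquad P^{1/2}\tilde d=-\phi^\top\vartheta+w_1,\tag{4}$$

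where $\|w_1\|+\|w_2\|\le Ce^{-ct}$. Both $w_1$ and $w_2$ vanish if $\hat\varrho(0)=\varrho(0)$.

We need three facts on exponential sums.

**Lemma 2.1** (Montgomery and Vaughan, 1974). *If finitely many real frequencies $\omega$ are pairwise at least $g>0$ apart, then for every interval $J$,*
$$\int_J\Big|\sum_\omega c_\omega e^{\mathrm i\omega t}\Big|^2dt\ge\Big(|J|-\frac{2\pi}g\Big)\sum_\omega|c_\omega|^2 .$$

**Lemma 2.2** (Nazarov, 1994). *Let $f$ be a sum of $m$ terms $c_\omega e^{\mathrm i\omega t}$ with real $\omega$, and let $S$ be a subset of positive measure of an interval $J$. Then $\sup_J|f|\le(C|J|/|S|)^{m-1}\sup_S|f|$ with an absolute constant $C$.*

**Lemma 2.3.** *Let $q$ range over monic polynomials of bounded degree with roots in a fixed bounded set. If $q(\partial)f=0$, then $\max_J|f^{(k)}|^2\le C_k\int_J|f|^2$ for every unit interval $J$ and every $k\ge0$.*

*Proof:* The observability Gramian of the companion form on $[0,1]$ is positive definite and continuous in the coefficients of $q$. By compactness, it is uniformly positive definite. ∎

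## 3. Uniform Convergence without Excitation

### 3.1 The Unperturbed Error System

Consider

$$\dot\xi=K_0\xi-\psi^\top\vartheta,\qquad\dot\vartheta=\psi\xi,\qquad \psi(t)=\sum_\omega B_\omega e^{\mathrm i\omega t},\tag{5}$$

where $\psi$ is real, has at most $r$ frequencies, all in $[-\Omega,\Omega]$, and satisfies $\sum\|B_\omega\|\le C$. Along (5),

$$\partial(\|\xi\|^2+\|\vartheta\|^2)=-\xi^\top P^{-1}\xi.\tag{6}$$

**Lemma 3.1.** *For every unit interval $J$, every $t\in J$, and every $k\ge0$, the solutions of (5) satisfy*
$$\|\xi(t)\|^2+\|\psi^{(k)}(t)^\top\vartheta(t)\|^2\le C_k\int_J\|\xi\|^2.$$

*Proof:* Let $\kappa^2=\int_J\|\xi\|^2$ and $f(s)=\psi(s)^\top\vartheta(t)$. Let $\bar\xi$ solve $\dot{\bar\xi}=K_0\bar\xi-f$ with $\bar\xi(t)=\xi(t)$. On $J$ we have $\|\vartheta-\vartheta(t)\|\le C\kappa$, and hence $\|\bar\xi-\xi\|\le C\kappa$. The components of $\bar\xi$ are annihilated by $\det(\partial I-K_0)\prod_\omega(\partial-\mathrm i\omega)$. By Lemma 2.3, $\bar\xi$ and each of its derivatives are $O(\kappa)$ on $J$. The same then holds for $f=K_0\bar\xi-\dot{\bar\xi}$. ∎

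The next lemma is the usual PE estimate, with its dependence on the frequency gap made explicit.

**Lemma 3.2.** *Let $g,\sigma\in(0,1]$. Suppose the frequencies of $\psi$ are at least $g$ apart, the columns of $\psi$ lie in a subspace $\mathcal U$, and $\sum B_\omega B_\omega^*\succeq\sigma^2I$ on $\mathcal U$. Then the transition matrix of (5) on $\mathbb R^{n_2}\times\mathcal U$ has norm at most $2e^{-c\sigma^2g^2(t-s)}$ for $t\ge s$.*

*Proof:* Let $J=[s,s+4\pi/g]$ and $\kappa^2=\int_J\|\xi\|^2$. Lemma 3.1 gives $\|\xi(s)\|^2+\int_J\|\psi^\top\vartheta\|^2\le C\kappa^2$. Also, $\|\vartheta-\vartheta(s)\|^2\le C|J|\kappa^2$ on $J$. By Lemma 2.1,

$$\tfrac12|J|\sigma^2\|\vartheta(s)\|^2\le\int_J\|\psi(t)^\top\vartheta(s)\|^2dt\le C|J|^2\kappa^2.$$

By (6), the nonincreasing function $\|\xi\|^2+\|\vartheta\|^2$ therefore loses at least the fraction $c\sigma^2g$ of its value on $J$. Iterating gives the claim. ∎

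### 3.2 Estimation of the Disturbance and Its Derivatives

He and Huang (2026) estimate $d^{(k)}$ by the recursion

$$\hat\varrho_0=\hat\varrho,\qquad \hat d_k=-\mathcal M(\hat\varrho_k)\theta,\qquad \hat\varrho_{k+1}=M\hat\varrho_k-N\hat d_k,$$

in which $\hat d_0=\hat d$.

**Theorem 3.1.** *Let $\gamma=\frac1527^{-r}$. For each $k\ge0$, every admissible solution satisfies*
$$\|\tilde x_2(t)\|+\|\hat d_k(t)-d^{(k)}(t)\|\le C_k(1+t)^{-\gamma},\qquad t\ge0.$$
*In particular, $\mathcal E(T)\le C(1+T)^{-\gamma}$.*

*Proof:* All signals are uniformly bounded, so we may fix a large $t$. Write $\phi(s)=\sum_{\omega\in\Sigma}B_\omega e^{\mathrm i\omega(s-t)}$, where $\Sigma=\bigcup_l\Sigma_l$.

*Step 1: we select a scale.* For $j\ge0$, let $\delta_j=t^{-9^j\gamma}$. Cut $\Sigma$ into clusters at every gap larger than $\delta_j$. For a cluster $S$, put $B_S=\sum_{\omega\in S}B_\omega$. Let $R_j=\sum_SB_SB_S^*$, which is real, and let $\nu_j$ be the number of its eigenvalues larger than $\delta_j^2$.

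The partitions become finer as $j$ increases, so $R_j\preceq rR_{j+1}$ by the Cauchy–Schwarz inequality. For large $t$, it follows that $\nu_j$ is nondecreasing, so it changes at most $r$ times. The gaps of the symmetric set $\Sigma$ take at most $r/2$ values, so the partition changes at most $r/2$ times. Hence there is $j\le3r/2$ such that neither changes from $j$ to $j+1$.

Put $\delta=\delta_j$, so that $t^{-1/5}\le\delta\le t^{-\gamma}$. The clusters are more than $\delta$ apart and have diameter at most $r\delta^9$. Each eigenvalue of $R_j$ is either larger than $\delta^2$ or at most $\delta^{18}$.

*Step 2: we compare with an excited system.* Let $\Pi$ be the orthogonal projection onto the eigenspaces of the large eigenvalues. Let $\omega_S$ be the mean of $S$, and put

$$\psi(s)=\Pi\sum_SB_Se^{\mathrm i\omega_S(s-t)}.$$

Then $\psi$ satisfies Lemma 3.2 with $g=\sigma=\delta$, and $\|\phi(s)-\psi(s)\|\le C\delta^9(1+t-s)$ for $s\le t$. By (4), the pair $(\xi,\Pi\vartheta)$ solves (5) with an additive input bounded by $C\delta^9(1+t-s)+Ce^{-cs}$. Variation of constants on $[t/2,t]$ gives

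$$\|\xi(t)\|+\|\Pi\vartheta(t)\|\le C\big(e^{-c\delta^4t}+\delta^9\delta^{-8}+e^{-ct}\big)\le Ct^{-\gamma}.$$

Since $\|\phi^{(k)}(t)-\psi^{(k)}(t)\|\le C_k\delta^9$, we obtain $\|\phi^{(k)}(t)^\top\vartheta(t)\|\le C_kt^{-\gamma}$. The theorem follows by induction on $k$ from

$$\begin{aligned}\hat d_k-d^{(k)}&=-\mathcal M(\hat\varrho_k-\varrho^{(k)})\theta-P^{-1/2}\phi^{(k)\top}\vartheta,\\ \hat\varrho_{k+1}-\varrho^{(k+1)}&=M(\hat\varrho_k-\varrho^{(k)})-N(\hat d_k-d^{(k)}).\end{aligned}$$

∎

**Remark 3.1.** Theorem 3.1 also shows that the derivative estimates converge without PE. Lemma 3.3 of He and Huang (2026) proves their convergence under PE.

## 4. A Lower Bound on the Settling Time

In this section, suppose $r_1=\max_lr_l\ge6$, and let $n=\lfloor r_1/6\rfloor$. All statements hold for sufficiently large $T$, with constants independent of $T$.

### 4.1 A Cascade of Beats

Define

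$$\tau_1=T,\qquad \tau_{j+1}=\tau_j^{6/7},\qquad b_j=\tau_j^{-1/7},$$

so that $\tau_j=b_j^{-7}$ and $\tau_{j+1}=b_j^{-6}$. Take distinct carriers $\omega_1,\dots,\omega_n\in(0,\Omega)$, to be fixed in Lemma 4.1, and put

$$a_j(t)=\cos(b_j^7t),\qquad A_j(t)=a_j(t)+b_je^{\mathrm ib_j^2t},\qquad y=\sum_{j=1}^n\operatorname{Re}\big(A_je^{\mathrm i\omega_jt}\big).$$

The disturbance is

$$d_1=a_0\det(\partial I-M_1)\,y,\qquad d_l=0\quad(l>1).\tag{7}$$

It consists of $3n$ sinusoids. We fix $a_0>0$, independent of $T$, so small that $d$ satisfies Definition 2.1 and $\|\varrho(0)\|\le\bar z/2$.

We call $j$ the *level*. The positive zeros of $a_j$ are its *nodes*, and the intervals between consecutive nodes are its *cells*. A cell has length $\pi\tau_j$.

**Remark 4.1.** Informally, each level has two strong tones, whose beat is $a_j$, and one weak tone. Adaptation to the strong tones masks the weak one, except within a time of order $\tau_{j+1}$ of a node. There the parameter moves abruptly, and this creates a new error at level $j+1$. The new error is in turn held back until a node of level $j+1$. The rest of the section proves this picture.

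Let $p$ be the first column of $P^{1/2}$. For $v\in\mathbb R^r$, we have $\phi^\top v=(q_v(\partial)y)\,p$, where

$$q_v(s)=-a_0\,v^\top\Lambda^{1/2}\operatorname{col}\big(\operatorname{adj}(sI-M_1)N_1,\,0\big).$$

By controllability, $v\mapsto q_v$ maps onto the real polynomials of degree less than $r_1$. With $q_\pm=q_v(\mathrm i\omega_j\pm\mathrm ib_j^7)$, define

$$F_{j0}v=\frac{q_++q_-}2,\qquad F_{j1}v=\frac{q_v(\mathrm i\omega_j+\mathrm ib_j^2)-F_{j0}v}{\mathrm ib_j^2},\qquad F_{j2}v=\frac1{\mathrm ib_j^2}\Big(F_{j1}v-\frac{q_+-q_-}{2\mathrm ib_j^7}\Big).$$

Substitution gives the exact identity

$$q_v(\partial)y=\sum_{j=1}^n\operatorname{Re}\Big(e^{\mathrm i\omega_jt}\sum_{k=0}^2G_{jk}F_{jk}v\Big),\qquad G_{j0}=A_j,\quad G_{j1}=\dot A_j,\quad G_{j2}=-\mathrm ib_j^2\dot a_j.\tag{8}$$

We identify $\mathbb C$ with $\mathbb R^2$ and regard each $F_\alpha$, $\alpha=(j,k)$, as a real $2\times r$ matrix. Let $F$ be the stack of these matrices. By Taylor's formula,

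$$F_{jk}v\to F^0_{jk}v:=q_v^{(k)}(\mathrm i\omega_j)/k!\qquad(T\to\infty).$$

Since $6n\le r_1$, Hermite interpolation at the points $\pm\mathrm i\omega_j$ shows that the limit of $F$ has full row rank. Thus $cI\preceq FF^\top\preceq CI$.

For $2\le j\le n$, define the following set of indices, where always $1\le l\le n$:

$$\mathcal F_j=\{(l,0):l\ge j-8\}\cup\{(l,1):l\ge j+1\}\cup\{(l,2):l\ge j+7\}.$$

These will be the components that adapt quickly on the time scale $\tau_j$. The next lemma ensures that consecutive levels are coupled, whatever the gains are.

**Lemma 4.1.** *The carriers can be chosen so that, for each $2\le j\le n$, the block matrix*
$$\big[F^0_\beta F_\alpha^{0\top}\big],\qquad\beta\in\mathcal F_j\cup\{(j,1)\},\quad\alpha\in\mathcal F_j\cup\{(j-1,1)\},$$
*is nonsingular.*

*Proof:* Each determinant is a polynomial in the carriers, so it suffices to show that none vanishes identically. Fix distinct positive values for all carriers except $\omega_j$. Put $s=\mathrm i\omega_{j-1}$ and $s'=\mathrm i\omega_j$.

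The row functionals of levels $j-1$ and $j$ are $q(s),q(s'),q'(s')$. The column functionals of these levels are $q(s),q(s'),q'(s)$. For $s'\ne s$, invertible recombinations turn them into the divided differences

$$q[s],\ q[s,s'],\ q[s,s',s']\qquad\text{and}\qquad q[s],\ q[s,s'],\ q[s,s,s'].$$

As $s'\to s$, both triples tend to $q(s),q'(s),q''(s)/2$. The recombined matrix therefore tends to the Gram matrix of linearly independent functionals. Hence it is nonsingular for $s'$ near $s$. ∎

Fix such carriers. Choose a unit vector $v$ in the range of $F^\top$ with $F_\alpha v=0$ for all $\alpha\ne(1,1)$. Then $|F_{11}v|\ge c$. In the rest of this section, $(\xi,\vartheta)$ is the solution of (5) with $\psi=\phi$, $\xi(0)=0$, and $\vartheta(0)=v$. By (6), $\|\vartheta\|\le1$. By (8),

$$\vartheta=v+\sum_\alpha F_\alpha^\top Z_\alpha,\qquad \dot Z_{jk}=\overline{G_{jk}}\,e^{-\mathrm i\omega_jt}p^\top\xi,\qquad Z_{jk}(0)=0.\tag{9}$$

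The increments of $\vartheta$ and of $(Z_\alpha)_\alpha$ have comparable norms.

Write $\operatorname{osc}_J$ for the diameter of the range of a function on $J$. Define

$$E_j=\sum_{k=0}^2G_{jk}F_{jk}\vartheta,\qquad D(J)=\int_J\Big(\|\xi\|^2+\sum_j|E_j|^2\Big),\qquad V(J)=\sup\sum_i\|\vartheta(t_{i+1})-\vartheta(t_i)\|^2,$$

where the supremum is over finite increasing sequences in $J$. Let $W=D+V$. The functions $D,V,W$ are superadditive over nonoverlapping intervals, and $(\operatorname{osc}_J\vartheta)^2\le V(J)$. Moreover,

$$D(J)\le C\int_J\|\xi\|^2\quad\text{if }|J|\ge1,\qquad\text{and}\qquad D([0,\infty))\le C.\tag{10}$$

To see this, let $\chi_j$ be the polynomial of degree less than $6n$ that equals $2$ at the three exponents of $y$ near $\mathrm i\omega_j$ and $0$ at the other exponents. As $T\to\infty$, it tends to a Hermite interpolant, so its coefficients are bounded. Applying $\chi_j(\partial)$ to (8), with $v$ replaced by the frozen vector $\vartheta(t)$, gives $e^{\mathrm i\omega_jt}E_j(t)$ at time $t$. Thus (10) follows from Lemma 3.1 and (6).

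### 4.2 Estimates for a Single Level

We fix a level and omit its index. Put $\mu_1=1$ and $\mu_2=b^6$, so that

$$|G_k|\le2\mu_kb^3,\qquad|\dot G_k|\le2\mu_kb^5,\qquad k=1,2.\tag{11}$$

For an interval $Q$, let $X(Q)=\max_Q(|F_1\vartheta|+\mu_2|F_2\vartheta|)$. The first lemma describes the adaptation at a node.

**Lemma 4.2.** *Every cell $Q$ satisfies $X(Q)^2\le CW(Q)$. Consequently, if an interval $J$ contains $m\ge1$ cells, then*
$$\min_J|F_k\vartheta|^2\le\frac{CW(J)}{m\mu_k^2},\qquad k=1,2.\tag{12}$$

*Proof:* Let $t_0$ be the left endpoint of $Q$, so that $a(t)=\sigma\sin(b^7(t-t_0))$ with $\sigma=\pm1$. For $s\in[0,1]$, put

$$t=t_0+sb^{-6},\qquad t'=t+\pi b^{-2},\qquad \zeta=e^{\mathrm ib^2t}.$$

With the upper sign at $t$ and the lower sign at $t'$,

$$A=b\big(\sigma s\pm\zeta+O(b^2)\big),\qquad G_1=b^3\big(\pm\mathrm i\zeta+O(b^2)\big),\qquad G_2=\mu_2b^3\big(-\mathrm i\sigma+O(b^2)\big).$$

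In the following combination, the terms containing $F_0\vartheta(t)$ cancel exactly:

$$\begin{aligned}A(t')E(t)-A(t)E(t')={}&2\mathrm i\sigma\zeta b^4\big(sF_1\vartheta(t)+\mu_2F_2\vartheta(t)\big)\\&+O\big(b^6X(Q)\big)+O\big(b^2\|\vartheta(t')-\vartheta(t)\|\big).\end{aligned}$$

Let $\vartheta_*$ be the value of $\vartheta$ at a point where $X(Q)$ is attained. Then

$$\begin{aligned}|sF_1\vartheta_*+\mu_2F_2\vartheta_*|\le C\Big(&b^{-3}\big(|E(t)|+|E(t')|\big)+b^{-2}\|\vartheta(t')-\vartheta(t)\|\\&+b^2X(Q)+V(Q)^{1/2}\Big).\end{aligned}$$

Square this inequality and integrate over $s\in[0,1]$, noting that $ds=b^6dt$. The left side becomes at least $cX(Q)^2$, because $1$ and $s$ are linearly independent. Summation along progressions of step $\pi b^{-2}$ shows that $\int\|\vartheta(t')-\vartheta(t)\|^2dt\le\pi b^{-2}V(Q)$. Hence

$$cX(Q)^2\le C\big(D(Q)+V(Q)+b^4X(Q)^2\big).$$

The last term is absorbed for small $b$. Inequality (12) follows by choosing the cell in $J$ with the smallest $W$. ∎

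The second lemma describes the masking between nodes. For $L\ge4$, let $\mathcal N(L)$ be the set of times within $Lb^{-6}$ of a node. The constants $C$ below do not depend on $L$, although the threshold for $T$ does.

**Lemma 4.3.** *If an interval $J$ contains exactly $m\ge0$ cells, then*
$$(\operatorname{osc}_JZ_k)^2\le C(m+1)\mu_k^2\Big(L\,D\big(J\cap\mathcal N(L)\big)+\frac{V(J)}L\Big),\qquad k=1,2.\tag{13}$$

*Proof:* In this proof, we treat the segment before the first node as part of the cell $[-\pi\tau/2,\pi\tau/2]$. Then $J$ is covered by $m+2$ cells. By the Cauchy–Schwarz inequality and superadditivity, we may assume that $J$ lies in one cell $Q$.

The set $Q\cap\mathcal N(L)$ has measure $2Lb^{-6}$. By (9) and (11), it contributes at most $C\mu_k\big(LD(J\cap\mathcal N(L))\big)^{1/2}$ to any increment of $Z_k$ in $J$.

Partition $Q\setminus\mathcal N(L)$ into intervals $H$, called *windows*, with lengths between $b^{-2}$ and $2b^{-2}$. On them $|a|\ge2b$, and thus $|A|\ge|a|/2$. Put $g_k=G_k/(\mu_kA)$. By (11), $|g_k|\le Cb^3/|a|$ and $|\dot g_k|\le Cb^5/|a|$. With $\kappa_H=b^3/\inf_H|a|$, we obtain

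$$\sup_H|g_k|+\int_H|\dot g_k|\le C\kappa_H,\qquad\sum_{H\subset Q}\kappa_H^2\le\frac CL.\tag{14}$$

The second bound holds because the window with number $i\ge0$, counted from the nearer node, has $\kappa_H\le Cb^{-2}/(Lb^{-4}+i)$.

On a window, $\dot Z_k=\mu_k\bar g_k\dot Z_0$. Integration by parts therefore gives

$$\operatorname{osc}_{H\cap J}Z_k\le C\mu_k\kappa_H\operatorname{osc}_{H\cap J}Z_0\le C\mu_k\kappa_HV(H\cap J)^{1/2}.$$

By (14), the sum over the windows is at most $C\mu_k(V(J)/L)^{1/2}$. ∎

### 4.3 Quadratic Variation of the Parameter Error

Both lemmas involve $V$, through which the levels influence each other. To bound $V$, we use the following fact. If each coordinate $Z_\alpha$ can move only when $F_\alpha\vartheta$ is near a prescribed value, then $\vartheta$ hardly moves.

**Lemma 4.4.** *Let $J$ be a compact interval, $\kappa\ge0$, and $c_\alpha\in\mathbb C$. Suppose that for every $\alpha$ and every compact interval $J'\subset J$,*
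$$\operatorname{osc}_{J'}Z_\alpha\le\kappa\qquad\text{or}\qquad\min_{J'}|F_\alpha\vartheta-c_\alpha|\le\kappa.\tag{15}$$
*Then $\operatorname{osc}_J\vartheta\le C\kappa$, where $C$ does not depend on the $c_\alpha$.*

*Proof:* We may assume $\kappa>0$. We prove the following by downward induction on the size of an index set $\mathcal S$: if $J'\subset J$ and $\operatorname{osc}_{J'}Z_\alpha\le\kappa$ for all $\alpha\in\mathcal S$, then $\operatorname{osc}_{J'}\vartheta\le C\kappa$. The lemma is the case $\mathcal S=\emptyset$. When $\mathcal S$ contains all indices, the statement follows from (9).

Otherwise, let $\Delta\vartheta$ be an increment of maximal norm in $J'$. By (9), $\|\Delta\vartheta\|^2=\sum_\alpha(F_\alpha\Delta\vartheta)^\top\Delta Z_\alpha$. Since $|\Delta Z_\alpha|\le C\|\Delta\vartheta\|$, there is $\alpha\notin\mathcal S$ with

$$\|\Delta\vartheta\|\le C\kappa+C|F_\alpha\Delta\vartheta|\le C\kappa+C\max_{J'}f,\qquad f:=|F_\alpha\vartheta-c_\alpha|.$$

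If $f>\kappa$ throughout $J'$, then (15) allows us to add $\alpha$ to $\mathcal S$, and the induction hypothesis applies. If $\max f\le2\kappa$, we are also done. In the remaining case, there is a subinterval on which $f\ge2\kappa$ and $f$ takes both values $2\kappa$ and $\max f$. On that subinterval we can add $\alpha$ to $\mathcal S$. The induction hypothesis then gives $\max f-2\kappa\le C\kappa$. ∎

**Lemma 4.5.** *$V_\infty:=V([0,\infty))\le C$.*

*Proof:* For fixed $T$, Lemma 3.2 applies on the span of the columns of $\phi$ and shows that $\xi$ decays exponentially. Thus $\vartheta$ has finite length, and $V_\infty<\infty$.

Fix $L\ge4$. For each level, put $U=G_1F_1\vartheta+G_2F_2\vartheta$. Let $h=U/A$ outside $\mathcal N(L)$ and $h=0$ on $\mathcal N(L)$. Then

$$A(F_0\vartheta+h)=E-\mathbf 1_{\mathcal N(L)}U.\tag{16}$$

*Step 1: we bound the oscillation on a compact interval $J$.* We claim that

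$$(\operatorname{osc}_J\vartheta)^2\le C\Big[L^2D(J)+\frac{V(J)}{\sqrt L}+\sum_j\Big(\frac1{L^2}\int_{J\cap\mathcal N_j(L)}|U_j|^2+(\operatorname{osc}_Jh_j)^2\Big)\Big].\tag{17}$$

It suffices to verify (15) with $\kappa^2$ a constant multiple of the bracket. Take $c_{j1}=c_{j2}=0$, and let $-c_{j0}$ be any value of $h_j$ on $J$. Let $J'\subset J$ contain exactly $m$ cells of the level under consideration.

For $k=1,2$, use (12) if $m\mu_k^2\ge\sqrt L$, and (13) otherwise.

For $k=0$, suppose first that $\int_{J'}|A|^2\le L^2$. Then (9) gives $(\operatorname{osc}_{J'}Z_0)^2\le CL^2D(J)$. Otherwise, (16) gives

$$\inf_{J'}|F_0\vartheta+h|^2\le\frac2{L^2}\Big(D(J)+\int_{J\cap\mathcal N(L)}|U|^2\Big).$$

Replacing $h$ by $-c_{j0}$ costs at most $\operatorname{osc}_Jh$. This proves (17).

*Step 2: we sum (17) over finitely many nonoverlapping intervals.* Fix a level. Let $Q$ run over its cells and the segment before its first node, on which $X(Q)\le C$. Put $Y(Q)=X(Q)^2+V(Q)$. By Lemma 4.2 and (10),

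$$\sum_QY(Q)\le C(1+V_\infty).$$

Since $|U|\le2b^3X(Q)$ on $Q$, it follows that $\int_{\mathcal N(L)}|U|^2\le CL(1+V_\infty)$.

On a window $H$ of $Q$, we have $h=g_1F_1\vartheta+g_2\mu_2F_2\vartheta$. Thus, for $s<t$ in $H$,

$$|h(t)|\le C\kappa_HX(Q),\qquad |h(t)-h(s)|\le X(Q)\int_s^t(|\dot g_1|+|\dot g_2|)+C\kappa_H\|\vartheta(t)-\vartheta(s)\|.$$

Consider increments of $h$ over nonoverlapping intervals. By (14), the squares of those with both endpoints in $H$ sum to at most $C\kappa_H^2Y(Q)$. For the increments whose endpoints do not share a window, use $|h(t)-h(s)|^2\le2|h(t)|^2+2|h(s)|^2$. Each window contains an endpoint of at most two such increments, and $h=0$ outside the windows. Hence

$$\sum_J(\operatorname{osc}_Jh)^2\le C\sum_Q\sum_{H}\kappa_H^2Y(Q)\le\frac{C(1+V_\infty)}L.$$

Summing (17) now yields $V_\infty\le CL^2+CL^{-1/2}V_\infty$. Since $V_\infty$ is finite, a sufficiently large fixed $L$ proves the lemma. ∎

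### 4.4 Late Bursts

**Theorem 4.1.** *Suppose $n=\lfloor\frac16\max_lr_l\rfloor\ge1$. For every observer (2) and all $\bar a,\Omega,\bar z>0$, there is $c>0$ such that*
$$\mathcal E(T)\ge c\,T^{-\frac12(6/7)^n}$$
*for all sufficiently large $T$. The same bound holds with $\tilde x_2$ in place of $\tilde d$.*

*Proof:* We construct nodes $t_j$ of level $j$, and constants $c_j,L_j>0$ independent of $T$, such that

$$D(I_j)\ge c_j,\qquad I_j=[t_j-L_j\tau_{j+1},\,t_j+L_j\tau_{j+1}],\tag{18}$$

with $t_1=O(T)$ and $|t_j-t_{j-1}|=O(\tau_j)$ for $j\ge2$. The symbols $O$ and $o$ refer to $T\to\infty$ with all other choices fixed. By (10) and Lemma 4.5, $W([0,\infty))\le C$.

*Step 1: we reduce (18) to a displacement of $Z_{j1}$.* Suppose $\operatorname{osc}_JZ_{j1}$ is bounded below by a positive constant on an interval $J$ of length $O(\tau_j)$. In (13), take $L=L_j$ so large that the term containing $V(J)$ is less than half of the left side. Then $D(J\cap\mathcal N_j(L_j))$ is bounded below. Since $J$ meets $O(1)$ components of $\mathcal N_j(L_j)$, one of them satisfies (18).

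*Step 2: we treat level 1.* By (12), there is a time $t=O(T)$ with $|F_{11}\vartheta(t)|\le|F_{11}v|/2$. At that time $\|\vartheta(t)-v\|\ge c$. Since $\|\vartheta\|\le\|v\|=1$, the choice of $v$ and (9) give

$$\|\vartheta(t)-v\|^2\le-2v^\top(\vartheta(t)-v)\le C|Z_{11}(t)|.$$

Step 1 applies to $J=[0,t]$.

*Step 3: we pass from level $j-1$ to level $j$.* Let $m$ be a large fixed integer. Among the $m$ cells of level $j$ immediately before $I_{j-1}$, choose $Q_-$ with $W(Q_-)\le C/m$. These cells exist because $t_{j-1}\ge\pi T/2-o(T)$. Choose $Q_+$ after $I_{j-1}$ in the same way. Take $s_\pm\in Q_\pm$ and $J=[s_-,s_+]$, and let $\Delta$ denote the increment over $J$. Then $|J|=O(\tau_j)$.

By Lemma 3.1, $\|\xi(s_-)\|^2\le C/m$. Thus (6), (10), and (18) give

$$2\|\Delta\vartheta\|\ge\|\vartheta(s_-)\|^2-\|\vartheta(s_+)\|^2\ge c\,c_{j-1}-C/m.\tag{19}$$

We next classify the components. Note that $b_l=\tau_j^{-(6/7)^{l-j}/7}$, and that

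$$(7/6)^8<7/2<(7/6)^9,\qquad(6/7)^7<7/19<(6/7)^6.$$

Therefore,

$$b_l^2\tau_j\to\begin{cases}\infty,&l\ge j-8,\\0,&l\le j-9,\end{cases}\qquad\qquad b_l^{19}\tau_j\to\begin{cases}\infty,&l\ge j+7,\\0,&l\le j+6.\end{cases}\tag{20}$$

We first claim that

$$|F_\beta\Delta\vartheta|\le Cm^{-1/2}+o(1),\qquad\beta\in\mathcal F_j\cup\{(j,1)\}.\tag{21}$$

Since $\operatorname{osc}_{Q_\pm}\vartheta\le Cm^{-1/2}$, it suffices to prove the same bound for $\min_{Q_\pm}|F_\beta\vartheta|$.

- For $\beta=(j,1)$, it follows from Lemma 4.2.
- For $(l,1),(l,2)\in\mathcal F_j$, the interval $Q_\pm$ contains at least $c\tau_j/\tau_l$ cells of level $l$. By (12), the squared minima are $O(\tau_l/\tau_j)$ and $O\big(1/(b_l^{19}\tau_j)\big)$, respectively. Both tend to zero.
- For $(l,0)\in\mathcal F_j$, we have $\operatorname{Im}A_l=b_l\sin(b_l^2t)$, so (20) gives $\int_{Q_\pm}|A_l|^2\ge cb_l^2\tau_j$. Also, $|A_lF_{l0}\vartheta|\le|E_l|+Cb_l^3$. The squared minimum is thus $O\big(1/(b_l^2\tau_j)+b_l^4\big)=o(1)$.

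We also claim that

$$\Delta Z_\alpha=o(1),\qquad\alpha\notin\mathcal F_j\cup\{(j-1,1),(j,1)\}.\tag{22}$$

- For $(l,0)$ with $l\le j-9$, the interval $J$ lies within $O(\tau_{l+1})$ of the node $t_l$. Hence $A_l=O(b_l)$ on $J$, and (9) gives $|\Delta Z_{l0}|^2=O(b_l^2\tau_j)$.
- For $(l,1)$ with $l\le j-2$, (9) and (11) give $|\Delta Z_{l1}|^2=O(b_l^6\tau_j)=O(\tau_j/\tau_{l+1})$.
- For $(l,2)$ with $l\le j+6$, (13) with $L=4$ gives $|\Delta Z_{l2}|^2=O(b_l^{12}+b_l^{19}\tau_j)$.

All three bounds tend to zero, which proves (22).

Now consider the equations $F_\beta\Delta\vartheta=\sum_\alpha F_\beta F_\alpha^\top\Delta Z_\alpha$ for the indices $\beta$ in (21). By Lemma 4.1, they can be solved for $\Delta Z_\alpha$, $\alpha\in\mathcal F_j\cup\{(j-1,1)\}$, with a uniformly bounded inverse. Together with (21) and (22), this gives

$$\|\Delta\vartheta\|\le C|\Delta Z_{j1}|+Cm^{-1/2}+o(1).$$

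The constants here and in (19) do not depend on $m$. Choosing first $m$ and then $T$ large, we find that $|\Delta Z_{j1}|$ is bounded below. Step 1 completes the induction.

*Step 4: we return to the observer.* By (10) and (18), $\int_{I_n}\|\xi\|^2\ge c$, while $|I_n|=O(\tau_{n+1})$. Hence there is a time $t_*\ge3T/2$ with

$$\|\xi(t_*)\|\ge c\,\tau_{n+1}^{-1/2}=c\,T^{-\frac12(6/7)^n}.$$

Consider the two solutions of (3) with disturbance (7) and

$$\hat\varrho(0)=\varrho(0),\qquad\tilde x_2(0)=0,\qquad\theta(0)=\pm c_0\Lambda^{1/2}v.$$

They are admissible for a small fixed $c_0>0$. By (4), their difference in the normalized coordinates is $2c_0(\xi,\vartheta)$. Thus one of them has $\|\tilde x_2(t_*)\|\ge c\,\tau_{n+1}^{-1/2}$. Finally, the second equation of (3) on $[T,t_*]$ gives $\|\tilde x_2(t_*)\|\le Ce^{-cT}+C\mathcal E(T)$. ∎

**Remark 4.2.** For $n_2=1$, Theorems 3.1 and 4.1 give (1). The lower bound holds however small $\bar a$, $\Omega$, and $\bar z$ are.

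**Remark 4.3.** The slow convergence is not caused by overmodeling. If $n_2=1$ and $r=6n$, the disturbance (7) has exactly $r$ exponents, so its regressor is PE. Each of the solutions above then converges exponentially, but with constants that depend on $T$.

## 5. Recovery of the Square-Root Rate

The construction uses both close frequencies and a constant adaptation gain. In this section, we show that removing either one gives an exponent independent of $r$.

**Proposition 5.1.** *Restrict Definition 2.1 to disturbances for which distinct elements of $\bigcup_l\Sigma_l$ are at least $g>0$ apart. Then $cT^{-1/2}\le\mathcal E(T)\le CT^{-1/2}$ for large $T$, with constants that may depend on $g$.*

*Proof:* Write $\phi=\sum B_\omega e^{\mathrm i\omega t}$. Use an orthonormal eigenbasis of $\sum B_\omega B_\omega^*$, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_r^2$. Row $i$ of $\phi$ is then bounded by $C\sigma_i$. By (4), the upper bound follows if $\sigma_i|\vartheta_i(t)|\le Ct^{-1/2}$ for all $i$. We prove this by downward induction on $i$, and we may assume $\sigma_i>0$.

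The vector $z=(\xi,\vartheta_1,\dots,\vartheta_i)$ solves a system of the form (5), whose decay rate is at least $c\sigma_i^2$ by Lemma 3.2, with two additional inputs. One input decays exponentially. The other, $w$, enters only the $\xi$-equation and satisfies $\|w(s)\|\le Cs^{-1/2}$ by the induction hypothesis.

By (6) and completion of squares, the zero-state response to $w$ over an interval has squared norm at most $C\int\|w\|^2$. Cut $[t/2,t]$, backward from $t$, into intervals of length $\sigma_i^{-2}$ and one remainder. Each contributes at most $C\sigma_i^{-1}t^{-1/2}$, and the contributions decay geometrically. Hence

$$\|z(t)\|\le C\big(e^{-c\sigma_i^2t}+\sigma_i^{-1}t^{-1/2}+e^{-ct}\big).$$

Multiplying by $\sigma_i$ completes the induction.

For the lower bound, take zero initial state and a constant disturbance of norm $a=c_0T^{-1/2}$. While $\|\theta\|\le1$, system (3) gives $\|\hat\varrho\|+\|\tilde x_2\|\le Ca$ and $\|\dot\theta\|\le Ca^2$. For small $c_0$, it follows that $\|\theta(T)\|\le Cc_0^2$ and $\|\hat d(T)\|\le a/2$. ∎

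Next, keep the internal model and the estimate $\hat d=-\mathcal M(\hat\varrho)\theta$, but generate $\theta$ by the classical least-squares law

$$\begin{aligned}
\dot\zeta&=-\zeta+\hat\varrho, & \dot\varpi&=-\upsilon-f_2,\qquad \upsilon=x_2+\varpi,\\
\dot\theta&=-\Gamma\mathcal M^\top(\zeta)\big(\upsilon+\mathcal M(\zeta)\theta\big), & \dot\Gamma&=-\Gamma\mathcal M^\top(\zeta)\mathcal M(\zeta)\Gamma,
\end{aligned}\tag{23}$$

with $\zeta(0)=0$, $\upsilon(0)=0$, $\theta(0)=0$, and $\Gamma(0)=I$.

**Proposition 5.2.** *Under (23), $\|\tilde d(t)\|\le C(1+t)^{-1/2}$ for all disturbances in Definition 2.1 and all $\|\hat\varrho(0)\|\le\bar z$.*

*Proof:* Let $\bar\zeta$ be the trigonometric-polynomial solution of $\dot{\bar\zeta}=-\bar\zeta+\varrho$. Since $\dot\upsilon=-\upsilon+d$, both $\zeta-\bar\zeta$ and $\upsilon+\mathcal M(\bar\zeta)\theta^\circ$ are bounded by $Ce^{-ct}$. The vector $\theta(t)$ minimizes

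$$\|\theta\|^2+\int_0^t\|\upsilon+\mathcal M(\zeta)\theta\|^2$$

over constant vectors $\theta$, and this cost is at most $C$ at $\theta^\circ$. Hence $\|\theta(t)\|\le C$, and the exponential sum $f(s)=\mathcal M(\bar\zeta(s))(\theta(t)-\theta^\circ)$ satisfies $\int_0^t\|f\|^2\le C$.

Let $t\ge1$. Then $\|f\|\le Ct^{-1/2}$ on at least half of $[0,t]$, and by Lemma 2.2 on all of it. By Lemma 2.3, the same bound holds for $\dot f(t)$. It remains to note that $\tilde d(t)=-\dot f(t)-f(t)+O(e^{-ct})$. ∎

## 6. An Example

Consider the scalar plant $\dot x=u+d$ with $x(0)=\hat x(0)=0$. Apply the observer (2) with $K=-10$, together with the control law $u=-10x-\hat d$. Then $\hat x\equiv0$ and $x=-\tilde x_2$, and the adaptation law takes the familiar direct form $\dot\theta=-P\Lambda\hat\varrho\,x$.

The solutions in the proof of Theorem 4.1 have $\tilde x_2(0)=0$, so that theorem applies to the regulation error $x$ itself. For every $(M,N)$ and $\Lambda$, the worst-case time after which $|x|\le\varepsilon$ is at least of the following order as $\varepsilon\to0$.

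| Number of sinusoids | Order $r$ | Lower bound |
|---|---|---|
| 3 | 6 | $\varepsilon^{-7/3}$ |
| 15 | 30 | $\varepsilon^{-4.3}$ |
| 30 | 60 | $\varepsilon^{-9.3}$ |
| 60 | 120 | $\varepsilon^{-43}$ |

If the same internal model is adapted by (23), the closed loop still satisfies $\dot x=-10x-\tilde d$. By Proposition 5.2, the settling time is then $O(\varepsilon^{-2})$ in every row, with a constant that depends on the design.

## 7. Conclusion

We have bounded the worst-case convergence rate of the adaptive disturbance observer built on the canonical internal model. For bounded amplitudes, frequencies, and initial states, the estimates of the disturbance and its derivatives converge uniformly at a power rate without PE. For a scalar disturbance and $r\ge6$, the best exponent lies between $\frac1527^{-r}$ and $\frac12(6/7)^{\lfloor r/6\rfloor}$ for every choice of constant gains. Separated frequencies or least-squares adaptation restore the exponent $1/2$. The exact exponent for a given order, and whether it depends on the gains, remain open.
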